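# A short proof of the error estimates for semilinear elliptic control problems with finitely many state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Casas on the finite element approximation of a control problem with a monotone semilinear elliptic equation, control bounds, and finitely many equality and inequality state constraints. The domain is convex, of class $C^{1,1}$ and of dimension $n=2$ or $3$, and the integrand of the cost is strongly convex in the control. Controls are piecewise constant and states piecewise linear on quasi-uniform meshes. Near a local minimum that satisfies a linear independence condition and the second order sufficient condition, the discrete problems have local minima. These converge in $L^\infty$ with order $h^\sigma$, and their Lagrange multipliers converge with the same order. Here $\sigma=2-n/2$, or $\sigma=1$ for meshes of nonnegative type. Both the existence and the rate come from one inequality for the continuous problem.

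**Mathematics Subject Classification.** 49J20, 49K20, 49M25, 65N30.

**Keywords and phrases.** Semilinear elliptic equation, state constraints, finite elements, Lagrange multipliers, error estimates.

## 1. Introduction

This paper concerns the discretization of a distributed control problem for a semilinear elliptic equation, with pointwise bounds on the control and finitely many constraints on the state. Let $\bar u$ be a local minimum with multiplier $\bar\lambda$ that satisfies the regularity condition (3.1) and the second order condition (3.4) below. Under the assumptions on the data and meshes recalled in Sections 2 and 4, Casas [3, Th. 6.2 and 6.8] proved that the discrete problems have local minima $\bar u_h$, with multipliers $\bar\lambda_h$, such that
$$|\bar\lambda_h-\bar\lambda|+\|\bar u_h-\bar u\|_{L^\infty(\Omega)}\le Ch^\sigma .$$
We prove this by a much shorter argument under the same hypotheses. The estimate is obtained for every discrete local minimum in a fixed $L^2$ neighbourhood of $\bar u$.

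The problem without state constraints was treated by Arada, Casas and Tröltzsch [1]. A general theorem for convex admissible sets was later given by Casas and Tröltzsch [6]. Merino, Tröltzsch and Vexler [15] considered finitely many state constraints with finite dimensional controls. For the present problem we know of no proof other than that of [3]. That proof first establishes uniform convergence. It then builds auxiliary controls so that the error falls into an enlarged critical cone, sets up a perturbed variational inequality with an auxiliary multiplier, and compares continuous and discrete second derivatives. Strongly and weakly active constraints are handled separately.

None of these steps is needed here. Theorem 3.1 bounds $\|u-\bar u\|_{L^2}^2$ by an expression containing a free vector $k$ from the cone that defines the state constraints. We choose for $k$ the values of the discrete constraints. Integrated along a segment, the inequality yields the existence of discrete local minima. Combined with the discrete first order conditions, it yields the rate.

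Several ideas come from earlier work.

- Theorem 3.1 is a differential form of the quadratic growth of the augmented Lagrangian with slack variables; see Rockafellar [17].
- Its proof is the weak limit argument of the theory of second order conditions [2, 4], carried out in $L^2$ neighbourhoods as in [7].
- Estimating a primal-dual error by the residual of the optimality system is the method of strong metric subregularity [2, 10, 13]. The closest results of this kind that we know are surveyed by Jork, Osmolovskii and Veliov [14]. Their Theorem 3.2 does not cover pointwise control bounds, and their Theorem 4.1 concerns ordinary differential equations and assumes coercivity on an enlarged cone.
- The correction of infeasibility along the directions in (3.1) is taken from [3], and the passage from $L^2$ to $L^\infty$ is a variant of the one in [1, 3].

We use without proof only standard tools: elliptic well-posedness and regularity, the formulas for the derivatives of the functionals, the maximum norm estimates for the linear Ritz projection, the multiplier rule, and Brouwer's theorem.

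Section 2 introduces the problem, and Section 3 contains the optimality conditions and the basic inequality. The discretization is described in Section 4 and the discrete multipliers are studied in Section 5. The main result, Theorem 6.2, is proved in Section 6.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and convex, with boundary $\Gamma$ of class $C^{1,1}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Let
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$$
be uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. Denote its bilinear form by $a$. The state $y(u)$ of a control $u$ solves
$$Ay+f(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
Given real numbers $\alpha<\beta$ and integers $0\le m_e\le m$, put
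$$\mathcal U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},\qquad K=\{k\in\mathbb R^m: k_j=0\text{ for }j\le m_e,\ k_j\le0\text{ for }j>m_e\}.$$
With $G_j(u)=F_j(y(u))$ and $G=(G_1,\dots,G_m)$, the problem is
$$\text{(P)}\qquad \min\ J(u)=\int_\Omega L(x,y(u),u)\,dx\quad\text{subject to}\quad u\in\mathcal U,\quad G(u)\in K .$$

The hypotheses are those of [3]. An exponent $p\in(n,\infty)$ is fixed, $f$ and $L$ are Carathéodory functions, and subscripts $y,u$ denote partial derivatives.

**(A1)** $f$ is $C^2$ in $y$, $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets and uniformly in $x$, the functions $f_y,f_{yy}$ are bounded and $f_{yy}$ is Lipschitz in $y$.

**(A2)** $L$ is $C^2$ in $(y,u)$, $L(\cdot,0,0)\in L^1(\Omega)$ and $L_{uu}\ge\kappa>0$. For $|y|,|u|\le M$ we have $|L_y|\le\psi_M\in L^p(\Omega)$, the Hessian of $L$ in $(y,u)$ is bounded and Lipschitz in $(y,u)$, and $L_u$ is Lipschitz in $x$, with constants depending only on $M$.

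**(A3)** Each $F_j:C(\bar\Omega)\to\mathbb R$ is $C^2$, and $F_j'(y)\in L^p(\Omega)$. The maps $F_j':C(\bar\Omega)\to L^p(\Omega)$ and $F_j''$ are Lipschitz on bounded sets.

We recall the linear regularity estimate [12]. If $q\in\{2,p\}$ and $0\le c(x)\le M$, the solution $w\in H_0^1(\Omega)$ of $Aw+cw=g$, or of $A^*w+cw=g$, satisfies
$$\|w\|_{W^{2,q}(\Omega)}\le C_M\|g\|_{L^q(\Omega)} . \tag{2.2}$$
Moreover $W^{2,p}(\Omega)\subset C^{0,1}(\bar\Omega)$, and $H^2(\Omega)\subset C(\bar\Omega)$ compactly.

Equation (2.1) has a unique solution in $H^1_0(\Omega)\cap C(\bar\Omega)$, bounded uniformly for $u\in\mathcal U$. By the implicit function theorem, $J$ and $G$ are $C^2$ on $L^\infty(\Omega)$, with the following derivatives [4]. Put $g_0(y,u)=L_y(\cdot,y,u)$ and $g_j(y,u)=F_j'(y)$ for $j\ge1$. Let $\varphi_j(u)\in H_0^1(\Omega)$ solve
$$A^*\varphi+f_y(\cdot,y(u))\varphi=g_j(y(u),u). \tag{2.3}$$
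Then $J'(u)v=(d_0(u),v)$ and $G_j'(u)v=(d_j(u),v)$, where
$$d_0(u)=L_u(\cdot,y(u),u)+\varphi_0(u),\qquad d_j(u)=\varphi_j(u)\quad(j\ge1).$$
For the Lagrangian $\mathcal L(u,\lambda)=J(u)+\lambda\cdot G(u)$, with primes denoting derivatives in $u$,
$$\mathcal L''(u,\lambda)v^2=\int_\Omega\big[L_{uu}v^2+2L_{yu}zv+(L_{yy}-\varphi f_{yy})z^2\big]dx+\sum_{j=1}^m\lambda_jF_j''(y(u))z^2 . \tag{2.4}$$
Here the coefficients are evaluated at $(x,y(u),u)$, $\varphi=\varphi_0(u)+\sum_j\lambda_j\varphi_j(u)$, and $z\in H_0^1(\Omega)$ solves $Az+f_yz=v$. These formulas make sense for all $v\in L^2(\Omega)$.

**Lemma 2.1.** *The functions $y(u)$ and $\varphi_j(u)$ are bounded in $W^{2,p}(\Omega)$, and $d_j(u)$ is bounded in $L^\infty(\Omega)$, uniformly for $u\in\mathcal U$. For $u,\tilde u\in\mathcal U$ and $0\le j\le m$,*
$$\|y(u)-y(\tilde u)\|_\infty+\|\varphi_j(u)-\varphi_j(\tilde u)\|_\infty+\|d_j(u)-d_j(\tilde u)\|\le C\|u-\tilde u\| .$$
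*In particular, $J$ and $G$ are Lipschitz on $\mathcal U$ for the $L^2$ norm, and*
$$|G(\tilde u)-G(u)-G'(u)(\tilde u-u)|\le C\|\tilde u-u\|^2 . \tag{2.5}$$

*Proof.* The bounds follow from (2.2) with $q=p$ and from (A2). The difference of the states solves $Aw+cw=u-\tilde u$, where $c\ge0$ is a bounded difference quotient of $f$. So (2.2) with $q=2$ gives the estimate for the states. The difference of the adjoint states solves $A^*w+f_y(\cdot,y(u))w=g$ with
$$g=g_j(y(u),u)-g_j(y(\tilde u),\tilde u)-[f_y(\cdot,y(u))-f_y(\cdot,y(\tilde u))]\varphi_j(\tilde u).$$
Since $\|g\|\le C\|u-\tilde u\|$, (2.2) applies again. The estimate for $d_j$ follows from (A2), and the last assertions follow by integrating along segments. $\square$

## 3. Optimality conditions and the basic inequality

Let $\bar u$ be a local minimum of (P), and let $I_0=\{j:G_j(\bar u)=0\}$. We assume that $\bar u$ is *regular*: there are $\varepsilon>0$ and functions $w_j\in L^\infty(\Omega)$, $j\in I_0$, such that
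$$w_j=0\ \text{ outside }\ \Omega_\varepsilon=\{\alpha+\varepsilon\le\bar u\le\beta-\varepsilon\},\qquad G_i'(\bar u)w_j=\delta_{ij}\quad(i,j\in I_0). \tag{3.1}$$
The multiplier rule [11] then provides $\bar\lambda\in\mathbb R^m$, with $\bar\lambda_j\ge0$ for $j>m_e$ and $\bar\lambda\cdot G(\bar u)=0$, such that $\bar d=d_0(\bar u)+\sum_j\bar\lambda_jd_j(\bar u)$ satisfies
$$\bar d(x)(t-\bar u(x))\ge0\qquad\text{for a.e. }x\in\Omega\text{ and all }t\in[\alpha,\beta]. \tag{3.2}$$
In particular $\bar d=0$ on $\Omega_\varepsilon$, so that
$$J'(\bar u)w_j=-\bar\lambda_j\qquad(j\in I_0). \tag{3.3}$$

The critical cone $C_{\bar u}$ consists of the functions $v\in L^2(\Omega)$ such that

- $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $\bar dv=0$ a.e.;
- $G_j'(\bar u)v=0$ if $j\le m_e$ or $\bar\lambda_j>0$, and $G_j'(\bar u)v\le0$ for the other $j\in I_0$.

We assume the second order sufficient condition
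$$\mathcal L''(\bar u,\bar\lambda)v^2>0\qquad\text{for all }v\in C_{\bar u}\setminus\{0\}. \tag{3.4}$$
The pair $(\bar u,\bar\lambda)$ and the assumptions (3.1), (3.4) are fixed for the rest of the paper. The next two results are stated for $G(\bar u)=0$. Remark 4.3 reduces the general case to this one.

**Theorem 3.1.** *Suppose that $G(\bar u)=0$. There are $\mu,r,N>0$ such that*
$$\mu\|v\|^2\le\mathcal L'(\bar u+v,\bar\lambda)v-\bar\lambda\cdot k+N|G'(\bar u)v-k|^2 \tag{3.5}$$
*whenever $\bar u+v\in\mathcal U$, $\|v\|\le r$ and $k\in K$.*

*Proof.* Since $-\bar\lambda\cdot k\ge0$ on $K$, the inequality holds for $v=0$. Suppose that, for each integer $i\ge1$, it fails with $\mu=r=1/i$ and $N=i$. Write the offending pair as $(t_iv_i,t_ik_i)$, with $\|v_i\|=1$, $0<t_i\le1/i$ and $k_i\in K$. The mean value theorem and division by $t_i^2$ give
$$\frac{(\bar d,v_i)}{t_i}+\frac{-\bar\lambda\cdot k_i}{t_i}+i\,|G'(\bar u)v_i-k_i|^2+\mathcal L''(u_i,\bar\lambda)v_i^2<\frac1i \tag{3.6}$$
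for some $u_i\in\mathcal U$ with $\|u_i-\bar u\|\le t_i$. The first three terms are nonnegative. Passing to a subsequence, we may assume that $v_i\rightharpoonup v$ in $L^2(\Omega)$.

Consider (2.4) at $(u_i,v_i)$. By Lemma 2.1, the states and adjoint states converge uniformly. Hence the coefficients in the integral stay bounded and converge in $L^2(\Omega)$ to their values at $\bar u$. The linearized states $z_i$ converge weakly in $H^2(\Omega)$ by (2.2), hence uniformly, to the linearized state for $(\bar u,v)$. Thus all terms containing $z_i$ converge. In the remaining term, put $\ell_i=L_{uu}(\cdot,y(u_i),u_i)$ and write
$$\ell_iv_i^2=\ell_i(v_i-v)^2+\ell_iv\,(2v_i-v).$$
Here $\ell_i\ge\kappa$, and $\ell_iv$ converges strongly in $L^2(\Omega)$ by dominated convergence. Therefore
$$\mathcal L''(u_i,\bar\lambda)v_i^2\ge\mathcal L''(\bar u,\bar\lambda)v^2+\kappa\|v_i-v\|^2+o(1). \tag{3.7}$$

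In particular, the first three terms in (3.6) are bounded. It follows that $(\bar d,v_i)\to0$, $\bar\lambda\cdot k_i\to0$ and $k_i\to G'(\bar u)v$. Consequently
$$(\bar d,v)=0,\qquad G'(\bar u)v\in K,\qquad\bar\lambda\cdot G'(\bar u)v=0 .$$
The limit $v$ inherits from $v_i$ the sign conditions on $\{\bar u=\alpha\}$ and $\{\bar u=\beta\}$. So $\bar dv\ge0$ by (3.2), and thus $\bar dv=0$ a.e. Likewise, each product $\bar\lambda_jG_j'(\bar u)v$ is nonpositive and hence zero. This shows that $v\in C_{\bar u}$.

Finally, (3.6) and (3.7) give $\mathcal L''(\bar u,\bar\lambda)v^2+\kappa\|v_i-v\|^2\le o(1)$. By (3.4) we get $v=0$, and then $\|v_i\|\to0$, which contradicts $\|v_i\|=1$. $\square$

**Corollary 3.2.** *Suppose that $G(\bar u)=0$ and that $r$ is small enough. If $u\in\mathcal U$, $\|u-\bar u\|\le r$, $k\in K$ and $|G(u)-k|\le1$, then*
$$\frac\mu4\|u-\bar u\|^2\le J(u)-J(\bar u)+C|G(u)-k| .$$

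*Proof.* Let $v=u-\bar u$. Apply (3.5) to $(tv,tk)$, divide by $t$, and integrate over $0<t<1$:
$$\frac\mu2\|v\|^2\le J(u)-J(\bar u)+\bar\lambda\cdot(G(u)-k)+\frac N2|G'(\bar u)v-k|^2 .$$
By (2.5), the last term is at most $N|G(u)-k|^2+C\|v\|^4$. For small $r$, the term $C\|v\|^4$ is absorbed on the left. $\square$

## 4. Finite element approximation of (P)

We use the discretization of [3]. Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of triangulations of convex polytopes $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$. Here $h$ is the mesh size, and $|\Omega\setminus\Omega_h|\le Ch^2$. Each boundary element $T$ is enlarged to a curved element $\hat T$ reaching $\Gamma$, and $\hat T=T$ for the other elements. The sets $\hat T$ partition $\Omega$ and have diameter at most $Ch$.

Let $U_h$ be the space of functions that are constant on each $\hat T$, and let $\mathcal U_h=U_h\cap\mathcal U$. Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. By monotonicity there is a unique $y_h(u)\in Y_h$ with
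$$a(y_h(u),z)+(f(\cdot,y_h(u)),z)=(u,z)\qquad\forall z\in Y_h .$$
With $G_{hj}(u)=F_j(y_h(u))$, the discrete problem is
$$(\mathrm P_h)\qquad\min\ J_h(u)=\int_{\Omega_h}L(x,y_h(u),u)\,dx\quad\text{subject to}\quad u\in\mathcal U_h,\quad G_h(u)\in K .$$

Define $\varphi_{hj}(u)\in Y_h$ by
$$a(z,\varphi_{hj}(u))+(f_y(\cdot,y_h(u))\varphi_{hj}(u),z)=(g_j(y_h(u),u),z)\qquad\forall z\in Y_h .$$
Let $d_{hj}(u)\in U_h$ be the function whose value on $\hat T$ is the mean over $T$ of $L_u(\cdot,y_h(u),u)+\varphi_{h0}(u)$ if $j=0$, and of $\varphi_{hj}(u)$ if $j\ge1$. The functions $J_h$ and $G_h$ are $C^1$, and the chain rule gives
$$J_h'(u)v=\int_{\Omega_h}d_{h0}(u)v\,dx,\qquad G_{hj}'(u)v=\int_{\Omega_h}d_{hj}(u)v\,dx\qquad(u,v\in U_h). \tag{4.1}$$

The meshes are of *nonnegative type* if $a(e,e')\le0$ for any two distinct nodal basis functions $e,e'$ that are not both attached to boundary nodes. We put $\sigma=1$ in this case and $\sigma=2-n/2$ otherwise.

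Let $R_h$ be the Ritz projection onto $Y_h$ for $a$ or for its transpose. For $w\in H_0^1(\Omega)$ of the indicated regularity, the classical linear theory gives
$$\|w-R_hw\|_\infty\le Ch^{2-n/2}\|w\|_{H^2(\Omega)},\qquad\|w-R_hw\|_\infty\le Ch^\sigma\|w\|_{W^{2,p}(\Omega)} . \tag{4.2}$$
The first bound comes from the $L^2$ error estimate and an inverse inequality [8, 16]. For meshes of nonnegative type, the second is the Ciarlet–Raviart estimate [9]. See also [5] for the present geometry.

From now on $h$ is small, and constants $C$ are independent of $h$, of the radius $r\le1$ and of the controls considered.

**Lemma 4.1.** *For $u\in\mathcal U$ and $0\le j\le m$,*
$$\|y_h(u)-y(u)\|_\infty+\|\varphi_{hj}(u)-\varphi_j(u)\|_\infty\le Ch^\sigma .$$

*Proof.* Let $w\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$, $w_h\in Y_h$ and $0\le c\le M$ satisfy
$$a(w_h-w,z)+(c(w_h-w),z)=(g,z)\qquad\forall z\in Y_h.$$
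We claim that
$$\|w_h-w\|_\infty\le C_M\big(h^\sigma\|w\|_{W^{2,p}(\Omega)}+\|g\|\big). \tag{4.3}$$
Indeed, $e=w_h-R_hw$ satisfies $a(e,z)+(ce,z)=(\tilde g,z)$ with $\tilde g=g+c(w-R_hw)$. Taking $z=e$ gives $\|e\|\le C\|\tilde g\|$. Moreover $e=R_h\zeta$, where $\zeta\in H^1_0(\Omega)$ solves $A\zeta=\tilde g-ce$. By the first bound in (4.2) and by (2.2),
$$\|e\|_\infty\le C\|\zeta\|_{H^2(\Omega)}\le C_M\|\tilde g\|.$$
The second bound in (4.2) now gives (4.3). The same argument applies to the transposed form.

For the state, extend $f(x,\cdot)$ by constants outside $[-B,B]$, where $B=1+\sup_{\mathcal U}\|y(u)\|_\infty$. Apply (4.3) to $y(u)$ and to the discrete solution for the modified $f$, with $g=0$ and with $c$ a difference quotient of the modified $f$. The error is at most $Ch^\sigma$. So for small $h$ this discrete solution is bounded by $B$, and it therefore equals $y_h(u)$.

For the adjoint states, apply the transposed form of (4.3) with $c=f_y(\cdot,y_h(u))$ and
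$$g=g_j(y_h(u),u)-g_j(y(u),u)-[f_y(\cdot,y_h(u))-f_y(\cdot,y(u))]\varphi_j(u).$$
By (A1)–(A3) and the estimate for the state, $\|g\|\le Ch^\sigma$. $\square$

**Lemma 4.2.** *We have $\sup_{\mathcal U_h}|J_h-J|\to0$ as $h\to0$, and*
$$|G_h(u)-G(u)|+\|d_{hj}(u)-d_j(u)\|_\infty\le Ch^\sigma\qquad(u\in\mathcal U_h,\ 0\le j\le m). \tag{4.4}$$

*Proof.* The assertions on $J_h$ and $G_h$ follow from Lemma 4.1, (A2), (A3) and $|\Omega\setminus\Omega_h|\to0$. By Lemma 4.1, the value of $d_{hj}(u)$ on $\hat T$ is within $Ch^\sigma$ of the mean of $d_j(u)$ over $T$. Since $u$ is constant on $\hat T$, Lemma 2.1 and (A2) show that $d_j(u)$ is Lipschitz on $\hat T$ with a uniform constant. So it differs there from that mean by at most $Ch\le Ch^\sigma$. $\square$

**Remark 4.3.** Let $j\notin I_0$. By Lemmas 2.1 and 4.2, for small $r$ and $h$ we have $G_{hj}(u)<0$ for all $u\in\mathcal U_h$ with $\|u-\bar u\|\le r$. Deleting this constraint therefore does not change the local minima of $(\mathrm P_h)$ in the open ball. The corresponding components of the continuous and discrete multipliers vanish by complementarity, and (3.1) and (3.4) are unaffected. *In all remaining proofs we may thus assume that $G(\bar u)=0$.*

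By (3.1), we can fix $\delta\in(0,1]$ such that
$$u^\xi=\bar u+\sum_j\xi_jw_j\in\mathcal U\qquad\text{for }|\xi|\le\delta.$$
Let $\Pi_h$ be the orthogonal projection of $L^2(\Omega)$ onto $U_h$. It maps $\mathcal U$ into $\mathcal U_h$ and converges strongly to the identity.

**Lemma 4.4.** *For small $h$ there are feasible controls $u_h$ of $(\mathrm P_h)$ with $\|u_h-\bar u\|\to0$.*

*Proof.* Put $\theta_h=h^\sigma+\|\Pi_h\bar u-\bar u\|+\sum_j\|\Pi_hw_j-w_j\|$, so that $\theta_h\to0$. By (3.1) and (2.5), $|G(u^\xi)-\xi|\le C|\xi|^2$. Together with (4.4) and the Lipschitz continuity of $G$, this gives
$$|\xi-G_h(\Pi_hu^\xi)|\le C_1(\theta_h+|\xi|^2)\qquad\text{for }|\xi|\le\delta .$$
For small $h$, the continuous map $\xi\mapsto\xi-G_h(\Pi_hu^\xi)$ therefore sends the closed ball of radius $2C_1\theta_h$ into itself. By Brouwer's theorem it has a fixed point $\xi_h$. The control $u_h=\Pi_hu^{\xi_h}$ satisfies $G_h(u_h)=0$ and $\|u_h-\bar u\|\le C\theta_h$. $\square$

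## 5. Characterization of the discrete solutions

Let $\bar u_h$ be a local minimum of the finite dimensional problem $(\mathrm P_h)$. The Fritz John rule [11] gives $(\nu,\lambda)\ne0$, with $\nu\ge0$, $\lambda_j\ge0$ for $j>m_e$ and $\lambda\cdot G_h(\bar u_h)=0$, such that
$$\big[\nu J_h'(\bar u_h)+\lambda\cdot G_h'(\bar u_h)\big](u-\bar u_h)\ge0\qquad\forall u\in\mathcal U_h .$$
Put $D_h=\nu d_{h0}(\bar u_h)+\sum_j\lambda_jd_{hj}(\bar u_h)$. Varying $u$ on one element at a time and using (4.1), we obtain
$$D_h(x)(t-\bar u_h(x))\ge0\qquad\text{for a.e. }x\in\Omega\text{ and all }t\in[\alpha,\beta]. \tag{5.1}$$
This holds on all of $\Omega$ because $D_h$ and $\bar u_h$ are constant on each $\hat T$. In particular, (5.1) can be tested with controls that are not discrete.

When $\nu=1$, we call $\lambda$ a *Lagrange multiplier* of $\bar u_h$. We call $\bar u_h$ *regular* if (3.1) holds for $\bar u_h$, $G_h$ and the constraints active at $\bar u_h$, with directions in $U_h$.

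**Lemma 5.1.** *If $r$ and $h$ are small, every local minimum $\bar u_h$ of $(\mathrm P_h)$ with $\|\bar u_h-\bar u\|<r$ has a Lagrange multiplier. Every such multiplier $\bar\lambda_h$ satisfies*
$$|\bar\lambda_h-\bar\lambda|\le C\big(h^\sigma+\|\bar u_h-\bar u\|\big). \tag{5.2}$$

*Proof.* Let $(\nu,\lambda)$ be as above. Put $v=\bar u_h-\bar u$ and $s=(\nu+|\lambda|)(h^\sigma+\|v\|)$. Take $t=\bar u(x)\pm\delta w_j(x)$ in (5.1) and integrate. This gives
$$\delta\,|(D_h,w_j)|\le\|D_h\|\,\|v\|\le Cs .$$
By Lemmas 2.1 and 4.2, $D_h$ is within $Cs$ in $L^2(\Omega)$ of $\nu d_0(\bar u)+\sum_i\lambda_id_i(\bar u)$. By (3.1) and (3.3), the inner product of this function with $w_j$ is $\lambda_j-\nu\bar\lambda_j$. Hence
$$|\lambda-\nu\bar\lambda|\le C_2(\nu+|\lambda|)(h^\sigma+\|v\|).$$
If $C_2(h^\sigma+r)\le1/2$, it follows that $|\lambda|\le\nu(1+2|\bar\lambda|)$. Thus $\nu>0$, and we may normalize $\nu=1$. The last two inequalities then give (5.2). $\square$

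## 6. Convergence results

We first use the integrated form of (3.5) to find discrete local minima.

**Theorem 6.1.** *Assume (A1)–(A3) and the mesh conditions of Section 4. Let $\bar u$ be a local minimum of (P) satisfying (3.1) and (3.4). Then for small $h$ the problem $(\mathrm P_h)$ has a local minimum $\bar u_h$, and these can be chosen so that $\|\bar u_h-\bar u\|\to0$.*

*Proof.* Fix a small $r>0$. The feasible controls of $(\mathrm P_h)$ with $\|u-\bar u\|\le r$ form a compact set. For small $h$ it contains the control $u_h$ of Lemma 4.4. Let $\bar u_h$ minimize $J_h$ on this set. Corollary 3.2 with $k=G_h(\bar u_h)$, Lemma 4.2 and the inequality $J_h(\bar u_h)\le J_h(u_h)$ give
$$\frac\mu4\|\bar u_h-\bar u\|^2\le J(\bar u_h)-J(\bar u)+Ch^\sigma\le J(u_h)-J(\bar u)+2\sup_{\mathcal U_h}|J_h-J|+Ch^\sigma\longrightarrow0 .$$
So for small $h$ the control $\bar u_h$ lies in the open ball, and it is a local minimum of $(\mathrm P_h)$. $\square$

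We now use (3.5) itself to prove the main theorem.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1 there are $r,h_0,C>0$ with the following property. For $h<h_0$, the problem $(\mathrm P_h)$ has a local minimum $\bar u_h$ with $\|\bar u_h-\bar u\|_{L^2(\Omega)}<r$. Every such local minimum is regular, has a unique Lagrange multiplier $\bar\lambda_h$, and satisfies*
$$|\bar\lambda_h-\bar\lambda|+\|\bar u_h-\bar u\|_{L^\infty(\Omega)}\le Ch^\sigma . \tag{6.1}$$
*Here $\sigma=1$ for meshes of nonnegative type and $\sigma=2-n/2$ otherwise.*

*Proof.* Existence is given by Theorem 6.1. Let $\bar u_h$ be any local minimum in the ball, and let $\bar\lambda_h$ be a multiplier, which exists and is bounded by Lemma 5.1. Define $D_h$ with $(\nu,\lambda)=(1,\bar\lambda_h)$, and put
$$v=\bar u_h-\bar u,\qquad k=G_h(\bar u_h)\in K,\qquad\eta=h^\sigma .$$

*Step 1: the $L^2$ estimate.* Taking $t=\bar u(x)$ in (5.1) gives $D_hv\le0$ a.e. By (4.4), it follows that
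$$\mathcal L'(\bar u_h,\bar\lambda_h)v\le C\eta\|v\| .$$
By (4.4), by $G(\bar u)=0$, and by (2.5) applied at each end of the segment from $\bar u$ to $\bar u_h$,
$$|G'(\bar u)v-k|+|G'(\bar u_h)v-k|\le C(\eta+\|v\|^2).$$
The complementarity condition $\bar\lambda_h\cdot k=0$ gives the identity
$$\mathcal L'(\bar u_h,\bar\lambda)v-\bar\lambda\cdot k=\mathcal L'(\bar u_h,\bar\lambda_h)v+(\bar\lambda-\bar\lambda_h)\cdot\big(G'(\bar u_h)v-k\big).$$
Inserting these three relations and (5.2) into (3.5), we obtain
$$\begin{aligned}\mu\|v\|^2&\le C\eta\|v\|+C(\eta+\|v\|)(\eta+\|v\|^2)+C(\eta+\|v\|^2)^2\\&\le C_3\big(\eta^2+\eta\|v\|+\|v\|^3\big).\end{aligned}$$
Choose $r$ so small that $C_3r\le\mu/2$. The cubic term is then absorbed, and Young's inequality gives $\|v\|\le C\eta$. By (5.2), also $|\bar\lambda_h-\bar\lambda|\le C\eta$.

*Step 2: the $L^\infty$ estimate.* Let $\bar y=y(\bar u)$. By (4.4), Lemma 2.1 and Step 1,
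$$D_h-\bar d=L_u(\cdot,\bar y,\bar u_h)-L_u(\cdot,\bar y,\bar u)+e_h,\qquad\|e_h\|_\infty\le C\eta .$$
By (5.1) and (3.2), $D_hv\le0\le\bar dv$ a.e. Multiplying the last identity by $v$ and using $L_{uu}\ge\kappa$, we get $\kappa v^2\le|e_h|\,|v|$ a.e. Hence $\|v\|_\infty\le C\eta$, which proves (6.1).

*Step 3: regularity and uniqueness of the multiplier.* For small $h$ we have $\|v\|_\infty\le\varepsilon/2$. Then $\alpha+\varepsilon/2\le\bar u_h\le\beta-\varepsilon/2$ on every $\hat T$ that meets $\Omega_\varepsilon$ in positive measure. The functions $\Pi_hw_j$ vanish on all other elements. By (4.1), (4.4) and Lemma 2.1, the matrix $(G_{hi}'(\bar u_h)\Pi_hw_j)_{i,j}$ tends to the identity, uniformly over the minima considered. Suitable linear combinations $w_{hj}$ of the $\Pi_hw_j$ therefore satisfy $G_{hi}'(\bar u_h)w_{hj}=\delta_{ij}$, so $\bar u_h$ is regular. Finally, (5.1) gives $D_hw_{hj}=0$. Hence $\bar\lambda_{hj}=-J_h'(\bar u_h)w_{hj}$, and the multiplier is unique. $\square$

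Theorem 6.2 applies in particular to every family of discrete local minima converging to $\bar u$ in $L^\infty(\Omega)$, so it contains Theorems 6.2, 6.7 and 6.8 of [3]. With Lemmas 2.1 and 4.1, it also gives
$$\|y_h(\bar u_h)-y(\bar u)\|_\infty+\|\varphi_{hj}(\bar u_h)-\varphi_j(\bar u)\|_\infty\le Ch^\sigma\qquad(0\le j\le m).$$

The value of $\sigma$ enters the proof only through the second linear estimate in (4.2). Whenever a family of meshes as in Section 4 satisfies that estimate with exponent $1$, the bound (6.1) holds with $\sigma=1$, whether or not the meshes are of nonnegative type.
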